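\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\nsp}{n^{(i)}_{\mathrm{spikes}}}

\begin{document}

\title{Dependence Forces Flatness:\\ A Short Proof of a Corrected Spike-Count Condition for Low-Rank Time Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider time encoding machines with known initial states that observe known mixtures, in general position, of $J$ signals with $K$ random coefficients each. Adam, Scholefield and Vetterli state that more than $JK$ spikes determine the signals, if at most $K$ are counted per machine.

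We give a short, self-contained proof that $JK$ spikes suffice almost surely when the coefficients have a joint density, with two provisos. If $J=1$, simultaneous spikes are counted once. If the signals are sums of sincs, the biases must avoid a countable union of hyperplanes. The statement is false if either proviso is dropped. Periodic bandlimited signals with $J\geq2$ need neither.

The proof differentiates a linear dependence among the measurements and then counts dimensions. It also gives a criterion that needs no proviso and is almost surely necessary and sufficient: the same count, applied to the distinct nontrivial equations that the spikes provide.
\end{abstract}

\section{Introduction}

Asking more people for directions only helps if they do not repeat one another. The same goes for sensors: before counting measurements, one has to know that they are independent.

This is delicate for event-based sensors, because the signal itself decides when it is measured. Adam, Scholefield and Vetterli~\cite[Theorem~1]{asv} give a counting rule for time encoding machines (TEMs) that observe mixtures of $J$ signals with $K$ coefficients each. Every machine contributes up to $K$ useful spikes, and the signals are determined once the total exceeds $JK$. The existing argument uses a theorem on sampling at random times~\cite{pacholska}, and then needs the spike times to be random enough for that theorem to apply.

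We replace both parts by one argument, in three steps. First, for almost every input, a linear dependence among the measurements survives small changes of the input. Second, we differentiate the dependence. Each measurement is a point on a curve, and we find that a minimal dependence among $m\geq3$ measurements confines their \emph{entire} curves to $m$ dimensions. Third, we observe that these curves span more than $m$ dimensions.

The only obstacles left are a spike whose equation reads $0=0$ and two spikes that give the same equation. Both can occur, so the rule in~\cite{asv} needs a correction. Theorem~\ref{thm:main} proves the rule when simultaneous spikes are counted once for $J=1$ and, for sums of sincs, when the biases avoid a null set. Theorem~\ref{thm:exact} gives the exact condition for all machine parameters. Both theorems hold almost surely, for coefficients with a density and known initial integrator values.

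\section{Background}

\begin{definition}
A \emph{TEM} with parameters $\kappa>0$, $\delta>0$ and $\beta\in\R$ integrates $(y(t)+\beta)/\kappa$, where $y(t)$ is its input. The integrator starts at a value $\zeta<\delta$. Whenever it reaches $\delta$, the machine records a \emph{spike time} and the integrator restarts from $-\delta$.
\end{definition}

Lazar and T\'oth established the recovery of a bandlimited signal from a single time encoding~\cite{lazar}. Mixtures observed by many machines were later studied in~\cite{mixed,pacholska}, and the results were applied to video in~\cite{asv,video}. The argument in these works, which is the only one we know of, has two elements:
\begin{enumerate}
\item rank-one measurements that satisfy the counting rule are almost surely independent if their times have a joint density. This is shown by expanding a determinant over classes of permutations~\cite[Theorem~1, Lemmas~2 and~3]{pacholska};
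\item spike times are asserted to have such a density~\cite[Lemma~2]{asv}.
\end{enumerate}

The justification of the second element, in~\cite[Corollary~1]{pacholska}, examines one spike time given the previous one, which does not yield a joint density. In fact, more than $JK$ spike times cannot have one, since they are locally smooth functions of $JK$ coefficients. For exactly $JK$ spikes, the Jacobian of these functions is the measurement matrix with rescaled rows, by~\eqref{eq:grad} below. The existence of a density is then equivalent to the independence one wants to prove. We keep the rank-one formulation of~\cite{pacholska,asv}, but use neither element.

Our main idea is borrowed from the classical trisecant lemma, where one differentiates a family of collinear triples to find that their tangents are coplanar~\cite[Sec.~IV.3]{hartshorne}. For reducible varieties, see~\cite{kaminski}. The closest result we know to our Lemma~\ref{lem:flat} is a version for minimally dependent points on complex algebraic curves, due to Makhul and Swanepoel~\cite[Lemma~7.6]{makhul}. Our curves are not algebraic, and we prove what we need directly. Implicit differentiation of spike times is also standard, for example in the training of spiking networks~\cite{eventprop}.

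\section{Problem Setup}

We make the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item There are $J$ signals $x^{(j)}(t)=\sum_{k=1}^K c_{j,k}f_k(t)$. The matrix $\bC=(c_{j,k})\in\R^{J\times K}$ is unknown, and the $f_k$'s are either
\begin{enumerate}[label=(A1.\alph*)]
\item the functions $\sin(\Omega(t-\tau_k))/(\pi(t-\tau_k))$, with known $\Omega>0$ and known distinct $\tau_k$'s, or
\item the functions $1$, $\cos(2\pi kt/T)$ and $\sin(2\pi kt/T)$ for $k=1,\dots,K_0$, with $K=2K_0+1$ and $T$ known.
\end{enumerate}
\item The inputs are $\mathbf{y}(t)=\bA\mathbf{x}(t)$. The matrix $\bA\in\R^{I\times J}$ is known, $I\geq J$, and any $J$ of its rows $\ba_i^T$ are linearly independent.
\item Machine $i$ encodes $y^{(i)}(t)$ on a finite window $[0,L]$ and emits $\nsp$ spikes. Its parameters $\kappa_i,\delta_i,\beta_i$ and its initial value $\zeta_i$ are known.
\item The vector $\bc=\mathrm{vec}(\bC)$ has a density on $\R^{JK}$.
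\end{enumerate}

This is the setting of~\cite[Theorem~1]{asv}. We follow its authors' restatement in~\cite{video} in using symmetric frequencies, drawing the coefficients of $\mathbf{x}$ at random, and asking for recovery with probability one. Assumption (A4) is how we read their Lipschitz continuous distribution. It covers Lipschitz joint densities as well as independent coefficients with Lipschitz distribution functions. We do not require the biases to dominate the inputs.

We write $\bF(t)\in\R^K$ for the vector with entries $\int_0^t f_k(u)\,du$. These entries are linearly independent entire functions, so the values of $\bF$ span $\R^K$. We say that the inputs are \emph{determined} if no other $\bc\in\R^{JK}$ produces the same spike trains.

The two provisos are as follows.
\begin{enumerate}[label=(P\arabic*)]
\item If $J=1$, a spike time shared by several machines is counted for only one of them.
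\item Under (A1.a), the vector $(\beta_1,\dots,\beta_I)$ lies outside the set $\mathcal{B}$ constructed in Lemma~\ref{lem:short}.
\end{enumerate}
The set $\mathcal{B}$ is a countable union of affine hyperplanes, fixed by the other known parameters. For $J\geq2$, it only excludes countably many values of each bias.

\section{Known Low-Rank Factorization: Counting Spikes}

\subsection{Conditions for Perfect Reconstruction}

\begin{thm}
\label{thm:main}
Assume (A1)--(A4), (P1) and (P2). With probability one, the inputs are determined whenever
\begin{equation}
\label{eq:count}
\sum_{i=1}^I\min\left(\nsp,K\right)\geq JK.
\end{equation}
\end{thm}

Condition~\eqref{eq:count} allows equality, as in~\cite{pacholska}, and so covers the strict inequality of~\cite{asv}.

The provisos disappear if we count equations. Every spike gives one linear equation, stated in~\eqref{eq:system} below. Discard the equations that read $0=0$, keep one from each class of proportional equations, and let $m^{(i)}$ be the number kept from machine $i$.

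\begin{thm}
\label{thm:exact}
Assume (A1)--(A4). With probability one, the inputs are determined if and only if
\begin{equation}
\label{eq:exact}
\sum_{i=1}^I\min\left(m^{(i)},K\right)\geq JK.
\end{equation}
\end{thm}

Both theorems are proved in the Appendix.

\subsection{Reconstruction Algorithm}

Let $n=(i,\ell)$ index the $\ell$th spike of machine $i$. Its time $t_n>0$ is the first time at which $\int_0^t(y^{(i)}(u)+\beta_i)\,du$ reaches the level
\begin{equation*}
\theta_n=\kappa_i\big((2\ell-1)\delta_i-\zeta_i\big)>0.
\end{equation*}
With $\bv_n(t)=\mathrm{vec}(\ba_i\bF(t)^T)$, this gives
\begin{equation}
\label{eq:system}
\langle\bv_n(t_n),\bc\rangle=\theta_n-\beta_it_n.
\end{equation}
We call $\bv_n(t_n)$ the \emph{row} of the spike. If $JK$ rows are linearly independent, the inputs are determined, and one recovers them by solving~\eqref{eq:system}, as in~\cite{asv}.

\subsection{Interpretation}

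Two examples show that neither proviso can be dropped, even with a strict inequality in~\eqref{eq:count}. In both, take $I=JK+1$ machines with $\kappa_i=\beta_i=1$ and $\delta_i=-\zeta_i=\pi/2$, so that the levels are $\pi,2\pi,\dots$. Let $L=3\pi/2$ and let $\bc$ be standard Gaussian. With positive probability, $|y^{(i)}|<1/3$ on $[0,L]$ for all $i$. Every machine then spikes exactly once, and the sum in~\eqref{eq:count} is $JK+1$.
\begin{enumerate}
\item \emph{Repeated equations.} Let $J=1$, $K\geq2$ and $\ba_i=1$ for all $i$. The machines spike together, so the sum in~\eqref{eq:exact} is at most $1$. Almost none of these inputs is determined.
\item \emph{Empty equations.} Let $J$ and $K$ be arbitrary, and use (A1.a) with $\Omega=1$. The function
\begin{equation*}
\tau\mapsto\int_0^\pi\frac{\sin(u-\tau)}{u-\tau}\,du
\end{equation*}
alternates in sign at $\tau=0,-\pi,-2\pi,\dots$, so we can choose the $\tau_k$'s among its zeros. Then $\bF(\pi)=0$, and all of these inputs make every machine spike at time $\pi$.
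\end{enumerate}

Theorem~\ref{thm:exact} says that, almost surely, the counting rule can fail in no other way. We do not claim that every bias in $\mathcal{B}$ causes a failure. For those biases, \eqref{eq:exact} decides the question from the observed spikes.

\section{Conclusion}

We have proved the spike-count condition of~\cite{asv}, with two provisos that cannot be dropped, by differentiating one linear relation and counting dimensions. The proof needs no determinant expansion and no information on the distribution of the spike times. We have not treated unknown initial values or an unknown mixing matrix.

\appendices
\section{Elaboration and Proof of Theorems~\ref{thm:main} and~\ref{thm:exact}}

We use the analytic implicit function theorem, Liouville's theorem, and the fact that a nonzero analytic function on a connected open set has a null zero set, which is countable in one variable.

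To each index $n=(i,\ell)$ we attach a curve in $\R^{JK+1}$ and a function,
\begin{equation*}
\bg_n(t)=\big(\bv_n(t),\,\beta_it-\theta_n\big),\quad u_n(\bc,t)=\langle\bg_n(t),(\bc,1)\rangle,
\end{equation*}
so that $t_n$ is the first positive zero of $u_n(\bc,\cdot)$. A simple zero extends to an analytic function $t_n(\bc)$ on an open ball, which we call a \emph{branch}. A branch satisfies~\eqref{eq:system} and
\begin{equation}
\label{eq:grad}
\nabla t_n=-\bv_n(t_n)\big/\partial_tu_n(\bc,t_n).
\end{equation}
A \emph{circuit} is a minimal set of spikes whose rows are linearly dependent.

We use three lemmas. The first removes a null set of inputs, the second carries the main idea, and the third deals with the provisos.

\begin{lemma}
\label{lem:generic}
For almost every $\bc^*$, all real zeros of all the functions $u_n(\bc^*,\cdot)$ are simple, and every circuit at $\bc^*$ remains a circuit for $\bc$ near $\bc^*$ when its times follow their branches.
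\end{lemma}

\begin{proof}
Fix $n$ and a unit vector $\bw$. Write $u_n(r\bw,t)=rY(t)-h(t)$, where $Y(t)=\langle\bv_n(t),\bw\rangle$ and $h(t)=\theta_n-\beta_it$. At a multiple zero $t$ we have $r(Y,Y')=(h,h')\neq(0,0)$. Hence $Y\not\equiv0$, $t$ determines $r$, and $t$ is a zero of $Y'h-Yh'$. This function is not identically zero, for otherwise $Y/h$ would equal $Y(0)/h(0)=0$ near the origin. So each ray contains only countably many $\bc$ with a multiple zero. The set of all such $\bc$ is $\sigma$-compact, and is null by integration in polar coordinates.

By second countability, the graphs of countably many branches cover all simple zeros. For any finite family of these branches, each minor of the matrix with rows $\bv_n(t_n(\bc))$ is analytic on an intersection of balls, which is connected. Remove the zero sets of those minors that do not vanish identically. This removes a null set. At a remaining point, a minor that vanishes does so on a neighborhood, and a nonzero minor stays nonzero.
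\end{proof}

From now on we fix such a $\bc^*$. By (A4), it is enough to prove both theorems for this input.

\begin{lemma}
\label{lem:flat}
If $S$ is a circuit with $|S|\geq3$, then the curves $\bg_n(\R)$, $n\in S$, lie in a common linear subspace of dimension at most $|S|$.
\end{lemma}

\begin{proof}
We work with functions of $\bc$ near $\bc^*$, and evaluate $\bv_n$, $\bg_n$ and the derivatives $\bg_n',\bg_n'',\dots$ at $t_n(\bc)$. By Lemma~\ref{lem:generic} and Cramer's rule, $\sum_{n\in S}\lambda_n\bv_n=0$ for some analytic, nowhere vanishing $\lambda_n$. The last entry of $\bg_n$ is $-\langle\bv_n,\bc\rangle$, so
\begin{equation}
\label{eq:relation}
\sum_{n\in S}\lambda_n\bg_n=0.
\end{equation}

Let $q\in S$. By~\eqref{eq:grad} and minimality, the times $t_n$, $n\in S\setminus\{q\}$, have independent gradients, so they are part of an analytic coordinate system. For $p\in S\setminus\{q\}$, let $\partial_{pq}$ be the partial derivative with respect to $t_p$ in this system. It moves only the times $t_p$ and $t_q$, so applying it to~\eqref{eq:relation} gives
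\begin{equation}
\label{eq:tangent}
\lambda_p\bg_p'+\lambda_q(\partial_{pq}t_q)\,\bg_q'+\sum_{n\in S}(\partial_{pq}\lambda_n)\,\bg_n=0.
\end{equation}
Let $H_q$ be the set of combinations, with analytic coefficients, of $\bg_q'$ and the $\bg_n$, $n\in S$. By~\eqref{eq:tangent}, $H_p\subseteq H_q$ for all $p\neq q$. All the $H_q$ are therefore one set $H$, which contains every $\bg_n'$.

Now take distinct $p,q,r\in S$. The derivative $\partial_{pq}$ sends $\bg_r'$ to zero and each $\bg_n$ to a multiple of $\bg_n'$. By the product rule, it maps $H=H_r$ into itself. Hence $\bg_p^{(d)}=\partial_{pq}^{\,d}\,\bg_p\in H$ for all $d\geq0$.

The values at $\bc^*$ of the elements of $H$ form a space spanned by $|S|+1$ vectors that satisfy~\eqref{eq:relation}, so its dimension is at most $|S|$. For each $p\in S$, this space contains all Taylor coefficients of the entire curve $\bg_p$ at $t_p(\bc^*)$, and therefore contains the curve.
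\end{proof}

Call a set of spikes \emph{admissible} if it has at most $JK$ elements and at most $K$ from each machine.

\begin{lemma}
\label{lem:short}
There is a countable union $\mathcal{B}\subset\R^I$ of affine hyperplanes, depending only on $\bF$, $\bA$ and the levels $\theta_n$, with the following property. Under (P2), every admissible circuit of spikes counted under (P1) has at least three elements.
\end{lemma}

\begin{proof}
A circuit $\{n\}$ has $\bF(t_n)=0$, and so $\beta_it_n=\theta_n$. Under (A1.b) this is impossible, because $t$ is an entry of $\bF(t)$. Under (A1.a), we put in $\mathcal{B}$ the hyperplanes $\beta_it=\theta_n$, for all $n$ and the countably many positive zeros $t$ of $\bF$.

Consider an admissible circuit $\{p,q\}$, from machines $i$ and $i'$. Its rows are nonzero and proportional, so $\ba_{i'}=\alpha\ba_i$ with $\alpha\neq0$. Thus $i=i'$ or $J=1$, and in both cases admissibility gives $K\geq2$. By Lemma~\ref{lem:generic} and~\eqref{eq:system}, near $\bc^*$ the positive times $t=t_p(\bc)$ and $s=t_q(\bc)$ satisfy
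\begin{equation}
\label{eq:pair}
\bF(s)=\lambda\bF(t)\neq0,\quad \theta_q-\beta_{i'}s=\alpha\lambda(\theta_p-\beta_it),
\end{equation}
with $\lambda$ continuous in $\bc$. By~\eqref{eq:grad}, $t_p$ maps open sets to open sets.

\emph{Case 1: $s\neq\lambda t$ somewhere.} Again this is impossible under (A1.b). Under (A1.a), it also happens at a point where $t$ is rational. For each $t$ with $\bF(t)\neq0$, the first equation in~\eqref{eq:pair} has only countably many solutions $(s,\lambda)$, since $s$ is a zero of $\langle\bw,\bF(\cdot)\rangle$ for a fixed nonzero $\bw\perp\bF(t)$. For each such triple with $t$ rational, $s>0$ and $s\neq\lambda t$, the second equation defines a hyperplane of biases. Indeed, up to sign, the coefficient of $\beta_{i'}$ is $s$ if $i\neq i'$ and $s-\lambda t$ if $i=i'$. We put these hyperplanes in $\mathcal{B}$, for all such pairs $p,q$, and (P2) then excludes this case.

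\emph{Case 2: $s=\lambda t$ throughout.} The function $\bG(t)=\bF(t)/t$ is entire, and is nonconstant because $K\geq2$. Dividing~\eqref{eq:pair} by $s$ gives $\bG(s)=\bG(t)$ and $1/s=\mu/t+\nu$, with constants $\mu\neq0$ and $\nu$. So
\begin{equation*}
\bG(t)=\bG\big(t/(\mu+\nu t)\big)
\end{equation*}
on an interval, and hence for all complex $t$ with $\mu+\nu t\neq0$. If $\nu\neq0$, then $\bG$ tends to $\bG(1/\nu)$ at infinity, contradicting Liouville's theorem. Thus $\nu=0$ and $\mu=t/s>0$. Comparing a nonzero Taylor coefficient of positive order at $0$ gives $\mu=1$, that is, $s=t$. One machine cannot spike twice at once, so $i\neq i'$ and $J=1$. This is excluded by (P1).
\end{proof}

It remains to count dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:count}, we can choose an admissible set of $JK$ counted spikes. Suppose that their rows are dependent. The set then contains a circuit $S$, and $|S|\geq3$ by Lemma~\ref{lem:short}. If $M$ machines contribute to $S$, admissibility gives $|S|\leq K\min(M,J)$.

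Let $V$ be the span of the curves $\bg_n(\R)$, $n\in S$. Dropping the last coordinate maps $V$ onto the span of the vectors $\mathrm{vec}(\ba_i\mathbf{z}^T)$, where $\mathbf{z}\in\R^K$ and $i$ ranges over these $M$ machines. By (A2), this image has dimension $K\min(M,J)$. The kernel contains $\bg_n(0)=(0,-\theta_n)\neq0$. Therefore
\begin{equation*}
\dim V>K\min(M,J)\geq|S|,
\end{equation*}
which contradicts Lemma~\ref{lem:flat}. The $JK$ rows are thus independent, and~\eqref{eq:system} has a unique solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The rows of the kept equations are nonzero and pairwise nonproportional, so all their circuits have at least three elements. If~\eqref{eq:exact} holds, the previous proof applies to them without Lemma~\ref{lem:short}.

Conversely, the kept rows span all rows, and those of machine $i$ span at most $\min(m^{(i)},K)$ dimensions. If~\eqref{eq:exact} fails, some $\bw\neq0$ is therefore orthogonal to all rows, and each $t_n$ is also a zero of $u_n(\bc^*+\epsilon\bw,\cdot)$. At $\epsilon=0$, this function is negative on $[0,t_n)$ and has a positive derivative at $t_n$, by Lemma~\ref{lem:generic}. For small $\epsilon$, it is still increasing on a fixed interval around $t_n$ and, by compactness, negative between $0$ and that interval. So $t_n$ remains its first positive zero. By compactness again, the first level that a machine did not reach on $[0,L]$ is still not reached. There are finitely many spikes, so for small $\epsilon\neq0$ the inputs $\bc^*$ and $\bc^*+\epsilon\bw$ produce the same spike trains.
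\end{proof}

\end{document}
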